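# Recycling Leapfrog States Without Storing Them: A Square-Root Memory Law for Gaussian Targets with Regular Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** The intermediate states of Hamiltonian trajectories carry information about the target, but keeping $k$ of them in dimension $d$ takes $dk$ numbers. For centered Gaussian targets, we show that about $k^2$ numbers suffice. Given an interval containing at most $k$ principal standard deviations, and bounds on the others, our sampler removes that interval from the cost of each draw. It uses $d+k^2$ bits up to logarithmic factors, warm-up included. We then prove matching lower bounds for all gradient-based samplers. Suppose the $j$th largest standard deviation lies between $1$ and a large constant times $a_j$, where $a_j$ decreases to $1$ and $ja_j$ is nondecreasing. With $S$ bits of memory, the minimax number of gradient evaluations for $n$ nearly independent draws is $n\,a_{\min(n,\sqrt S)}$ up to logarithmic factors. This holds from nearly linear memory up to a small multiple of $d^2$. A more general formula covers spectra with two groups of scales. The law also holds on average over typical Wishart precision matrices. There, nearly linear memory gives a long-run cost of about $\sqrt d$ gradients per draw, against about $d$ for a single draw.

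## 1 Introduction

The cost of Hamiltonian Monte Carlo (HMC) is dominated by gradient evaluations, most of which produce states that are then thrown away. Nishimura and Dunson (2015) showed that these states can be recycled as valid draws. They also pointed out that memory limits recycling in high dimensions, and they studied the resulting trade-off by experiment. Their work raises a general question: if a sampler may reuse its past computation in any way, how much can it gain with a given amount of memory?

We answer this question, up to logarithmic factors, for broad classes of Gaussian targets $\pi=\mathcal N(0,A^{-1})$ on $\mathbb R^d$. A gradient evaluation is then a product with $A$. We call the principal standard deviations $\sigma_1\ge\dots\ge\sigma_d$ the *scales* of the target, and choose units so that $\sigma_d\ge1$.

A leapfrog trajectory with stepsize 2, started at rest from $v$, has positions
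$$
v_0=v,\qquad v_1=(I-2A)v,\qquad v_{j+1}=2(I-2A)v_j-v_{j-1}. \tag{1.1}
$$
Thus $v_j=T_j(I-2A)v$, where $T_j$ is the Chebyshev polynomial. For any polynomial $P$ of degree $D$, the vector $P(A)v$ is therefore a weighted sum of the states of one trajectory of $D$ steps. Taking $P(x)\approx x^{-1/2}$ and $v$ standard normal gives a draw at a cost of roughly $\sigma_1$ gradients.

To lower this cost, one can store the $k$ slowest directions found by earlier trajectories and treat them separately, as a low-rank mass matrix does. The cost drops to roughly $\sigma_{k+1}$ and the memory grows to $dk$. A memory of size $S$ then buys $k\approx S/d$.

We show that it can buy $k\approx\sqrt S$. A linear combination of $k$ trajectories (1.1) is itself a single trajectory. If the starting points can be regenerated from short seeds, any combination of the old states can be recovered with one new trajectory. Only the inner products that determine the combination need to be kept. Section 2 states the resulting algorithm and its optimality, and Sections 3 and 4 give the proofs.

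The query complexity of one Gaussian draw is studied by Chewi et al. (2023) and Zhou and Suzuki (2026). That of one linear system is studied by Braverman et al. (2020) and Dereziński et al. (2026). These works place no limit on memory. Krylov recycling (Parks et al., 2006) and block Krylov samplers (Chen et al., 2025) share work between tasks by holding a block of vectors in memory.

Our algorithm combines several known devices:

- polynomially smoothed coarse spaces (Vaněk et al., 1996);
- low-storage filter diagonalization (Mandelshtam and Taylor, 1997);
- randomized range finding and implicit Nyström preconditioning (Halko et al., 2011; Dereziński et al., 2025);
- nested iteration for separated groups of eigenvalues (Kelner et al., 2022).

The lower bounds use a memory model like that of Marsden et al. (2022) and the batching argument of Borodin and Cook (1982), which Abrahamson (1991) applied to exact matrix problems. The idea of tracking a Schur complement under adaptive queries is due to Braverman et al. (2020). What is new, to our knowledge, is the square-root law, with matching bounds in terms of the spectrum, the memory and the number of draws. Its main technical ingredient is the exponential moment inequality of Lemma 3.

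Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 2 Recycling Without Storage

An *$S$-bit sampler* holds a string of $S$ bits whose initial value does not depend on the target. At each step it uses the string and fresh random numbers to do one of two things: evaluate the gradient at one point, or write one draw to an output that it cannot read back. It then updates the string. Points and gradients are exact real vectors, and any measurable computation is allowed within a step. The rule is the same at every step and may depend on everything except the target.

Suppose that all scales lie in $[1,\sqrt\kappa]$ and that at most $k$ lie in the open interval $(a,\sqrt\kappa/b)$. The other scales form a fast group of spread at most $a$ and a slow group of spread at most $b$. Equivalently, at most $k$ eigenvalues of $A$ lie in $(\beta,\alpha)$, where $\alpha=a^{-2}$ and $\beta=b^2/\kappa$.

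For $n$ draws and a tolerance $\delta$, put
$$
\ell=\log(8dn\kappa/\delta),\qquad \eta=e^{-C_0\ell},
$$
where $C_0$ is a large absolute constant. We write $O^*(y)$ for a quantity bounded by $y\,(2d\kappa\log(1/\eta))^C$, with $C$ independent of $C_0$.

Assume for now that $\beta\le\alpha/288$. We use the factorization
$$
x^{-1/2}=h_2(x)\,h_1(x)^{-1/2},\qquad h_1(x)=\min\Big\{1,\frac{x}{2\beta}\Big\},\quad h_2(x)=\max\{x,2\beta\}^{-1/2}.
$$
The spectrum of $h_1(A)$ lies in $[1/(2b^2),1]$. The following approximations, which do not depend on the target, are constructed in Appendix A.

**Fact 1.** *There are polynomials $\chi,P_1,P_2$ of degree $O(a\ell^2)$, a polynomial $\psi$ of degree $O(b\ell)$, and functions $g_1,g_2$ on $\mathbb R$ such that:*

1. *$|\chi|\le\eta$ on $[0,\beta]\cup[\alpha,1]$, and $|\chi|\le e^{O(\ell^2)}$ on $[0,1]$;*
2. *$h_i=P_i+g_i\chi+O^*(\eta)$ uniformly on $[0,1]$;*
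3. *$|\psi(x)-x^{-1/2}|\le\eta$ on $[1/(2b^2),1]$;*
4. *the suprema of $|P_i|$ and $|\psi|$ on $[0,1]$, the supremum of $|g_i|$, and the Lipschitz constant of $g_i$ are all $O^*(1)$.*

Write $E=\chi(A)$. Every polynomial below is applied to a vector by summing the states of a recursion (1.1) as they are produced.

**Algorithm 1 (Implicit recycling).**

1. Set $K=\lceil26k\log(4k/\delta)\rceil$. Let $\Omega$ be a $d\times K$ matrix with independent columns, each made of four-wise independent uniform signs. Store only the seeds, which take $O(\log 2d)$ bits per column (Alon et al., 1986).
2. Working one column at a time, compute and store
$$G_0=\Omega^\top E^2\Omega,\qquad G_1=\Omega^\top AE^2\Omega .$$
3. With $R=(G_0+\eta^2I)^{-1/2}$, store the $K\times K$ matrices $M_i=R\,g_i(RG_1R)\,R$ for $i=1,2$. They define operators
$$F_i=P_i(A)+E^2\,\Omega M_i\Omega^\top E,$$
which are applied from right to left and are never formed.
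4. For each draw, take independent $z,z'\sim\mathcal N(0,I)$ and output $F_2\,\psi(F_1)z+\sqrt\eta\,z'$.

The term $\sqrt\eta\,z'$ only smooths out rounding errors.

**Theorem 1.** *Let $1\le k\le d$, $a,b\in[1,\sqrt\kappa]$, $n\ge1$ and $0<\delta<1$. There is a sampler that uses*
$$
O\big((d+k^2)\ell^4\big)\ \text{bits}\qquad\text{and}\qquad O\big(a(k+nb)\ell^3\big)\ \text{gradient evaluations}
$$
*and has the following property. For every centered Gaussian with all scales in $[1,\sqrt\kappa]$ and at most $k$ scales in $(a,\sqrt\kappa/b)$, its $n$ draws are jointly within total variation distance $\delta$ of independent draws.*

To state optimality, call a sequence $a_1\ge\dots\ge a_d=1$ a *regular profile* if $ja_j$ is nondecreasing. The power laws $(d/j)^\gamma$ with $0\le\gamma\le1$ are examples. Let $(a_j)$ and $(b_j)$ be regular profiles, and let $L$ be a sufficiently large absolute constant, fixed from now on. We consider two classes of centered Gaussians.

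- The *one-group class* consists of the targets with $1\le\sigma_j\le La_j$ for all $j$. For this class we set $b_j=1$ and $\kappa=(La_1)^2$.
- The *two-group class* is defined for $\sqrt\kappa\ge L^2a_1b_1$. Its targets have all scales in $[1,\sqrt\kappa]$ and, for each $j$, at most $j$ scales in $\big(La_j,\ \sqrt\kappa/(Lb_j)\big)$.

Call a sampler *accurate* for a target if its first $n$ draws are jointly within total variation distance $\delta=1/10$ of independent draws. Let $Q(n,S)$ be the infimum, over $S$-bit samplers accurate on the whole class, of the worst-case expected number of gradient evaluations.

**Theorem 2.** *Consider either class, let $d\le S\le d^2/L$, and put*
$$
\mathcal U=\min_{1\le k\le\sqrt S}\ a_k\,(k+nb_k).
$$
*Then $Q(n,S)\ge c\,\mathcal U$. If also $S\ge Cd\ell^4$, then $Q(n,S)\le C\ell^7\,\mathcal U$.*

For the one-group class, regularity gives $na_k\le\mathcal U\le2na_k$ with $k=\min(n,\lfloor\sqrt S\rfloor)$. Up to logarithmic factors, the optimal cost per draw is therefore the profile evaluated at the index $\min(n,\sqrt S)$.

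## 3 Theory Behind the Algorithm

Theorem 1 rests on the following principle. If $E$ has nearly low rank and commutes with $A$, then the two small matrices $G_0$ and $G_1$ are enough to apply $g(A)E$ for any Lipschitz function $g$.

**Lemma 1.** *Let the columns of $U\in\mathbb R^{d\times k}$ be orthonormal eigenvectors of $A$ whose span contains all eigenvectors with eigenvalue in $(\beta,\alpha)$. Suppose that $\Omega_1=U^\top\Omega$ satisfies $\Omega_1\Omega_1^\top\succeq(K/2)I$. Then for every bounded Lipschitz function $g$,*
$$
\big\|E^2\Omega R\,g(RG_1R)\,R\,\Omega^\top E-g(A)E\big\|\le3d\eta\,\big(\operatorname{Lip}g+\|g\|_\infty\big).
$$

*Proof.* Put $Y=E\Omega$, $Z=YR$ and $H=Z^\top AZ=RG_1R$. Since $G_0=Y^\top Y$, we have $\|Z\|\le1$ and
$$
\|(I-ZZ^\top)Y\|=\|\eta^2Y(Y^\top Y+\eta^2I)^{-1}\|\le\eta/2 .
$$
Let $\Omega_1^+$ be the pseudoinverse of $\Omega_1$. Because $\Omega_1\Omega_1^+=I$,
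$$
E=Y\Omega_1^+U^\top+E(I-UU^\top)(I-\Omega\Omega_1^+U^\top).
$$
Here $\|E(I-UU^\top)\|\le\eta$ by Fact 1, while $\|\Omega_1^+\|\le\sqrt{2/K}\le1$ and $\|\Omega\|\le\sqrt{dK}$. Hence $\Delta=E(I-ZZ^\top)$ satisfies
$$
\|\Delta\|\le\eta/2+\eta(1+\sqrt{2d})\le3\sqrt d\,\eta,\qquad\|\Delta\|_F\le3d\eta .
$$

Set $X=EZ$. Since $A$ and $E$ commute, $AX-XH=\Delta AZ$. In eigenbases of $A$ and $H$, each entry of $g(A)X-Xg(H)$ is the corresponding entry of $AX-XH$ times a difference quotient of $g$. Therefore
$$
\|g(A)X-Xg(H)\|_F\le3d\eta\operatorname{Lip}g .
$$
Multiply on the right by $Z^\top$. The matrix $Xg(H)Z^\top$ is the first term in the lemma, and $g(A)XZ^\top=g(A)E-g(A)\Delta$. ∎

*Proof of Theorem 1.* Suppose first that $\beta\le\alpha/288$. We check the hypothesis of Lemma 1 with the matrix Bernstein inequality (Tropp, 2012, Theorem 6.1). For independent centered symmetric $k\times k$ matrices $X_i\preceq I$ with $\|\sum_i\mathbb EX_i^2\|\le v$, it states that
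$$
\mathbb P\Big(\lambda_{\max}\big(\textstyle\sum_iX_i\big)\ge t\Big)\le k\exp\Big(-\frac{t^2/2}{v+t/3}\Big).
$$
Let $y_i$ be the columns of $\Omega_1$, and take $X_i=I-y_iy_i^\top$. Four-wise independence gives $\mathbb Ey_iy_i^\top=I$ and $\mathbb E(x^\top y_i)^4\le3$ for unit vectors $x$. By Cauchy–Schwarz we may take $v=3kK$. With $t=K/2$, the hypothesis of Lemma 1 fails with probability at most $ke^{-K/(26k)}\le\delta/4$.

Fix an $\Omega$ for which it holds. Lemma 1 and Fact 1 give
$$
\|F_i-h_i(A)\|=O^*(\eta). \tag{3.1}
$$
Appendix B deduces that, in fixed-point arithmetic with $O(\ell^2)$ bits per number, the computed value of $F_2\psi(F_1)z$ is within $O^*(\eta^{3/4})$ of $A^{-1/2}z$ whenever $\|z\|\le\eta^{-1/4}$. The opposite event has probability at most $d\sqrt\eta$.

The distributions $\mathcal N(x,\eta I)$ and $\mathcal N(x',\eta I)$ are within total variation distance $\|x-x'\|/\sqrt\eta$. Also, $\mathcal N(0,A^{-1}+\eta I)$ is within $\sqrt d\,\eta$ of $\pi$ by Pinsker's inequality. Each draw is therefore within $O^*(\eta^{1/4})$ of $\pi$. The draws are independent given $\Omega$, so the joint distance is at most $\delta/4+n\,O^*(\eta^{1/4})$. This is at most $\delta$ for large $C_0$.

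Step 2 takes $O(Ka\ell^2)$ gradients. One application of $F_i$ takes $O(a\ell^2)$ gradients, and a draw needs $O(b\ell)$ applications. The memory holds the seeds, some counters, and a bounded number of vectors and $K\times K$ matrices. Since $K=O(k\ell)$, the stated bounds follow.

If $\beta>\alpha/288$, then $\sqrt\kappa<17ab$. In this case we skip Steps 1–3 and replace $F_2\psi(F_1)$ by the polynomial $\psi_{1/\kappa}(A)$ of Appendix A, which has degree $O(ab\ell)$. The same error bounds apply. ∎

## 4 Limits of Recycling

### 4.1 Preliminaries

Memory enters the lower bounds only through the next lemma. A *test* is a measurable condition on a target and $r$ vectors.

**Lemma 2.** *Let the target be random, and let an $S$-bit sampler be accurate for almost every value of it. Let $r\le n$, and suppose that $r$ independent draws pass a given test with probability at least $0.8$. Suppose also that every deterministic procedure using at most $q$ gradients produces passing vectors with probability at most $\tau$.*

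*If $\tau\le0.1$, the sampler uses at least $0.6\,q$ gradients on average. If $\tau\le0.1\cdot2^{-S}$, it uses at least $0.6\,q\lfloor n/r\rfloor$.*

*Proof.* Divide the output into consecutive batches of $r$ draws. Each batch passes with probability at least $0.7$.

The random numbers used after a batch begins are independent of the target, so we may fix them. Each possible memory string then defines a deterministic procedure: run the sampler from that string until it has written $r$ draws, and abort if it needs more than $q$ gradients. By a union bound, the batch passes and uses at most $q$ gradients with probability at most $2^S\tau$. For the first batch there is only one possible string, so the bound is $\tau$.

Whenever this bound is at most $0.1$, the batch uses more than $q$ gradients with probability at least $0.6$. ∎

Next consider a deterministic procedure that makes at most $q<N$ products with a random positive definite $N\times N$ matrix $B$ having a density. By orthogonalizing and padding, we may assume that it makes exactly $q$ orthonormal queries. They form the columns of a matrix $V$ whose span contains the original queries.

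Given the responses, the density of $B$ is proportional to its original density on the affine space of symmetric matrices consistent with them. This follows by induction from Fubini's theorem, because given the past, the next response is a fixed affine function of $B$.

Complete $V$ to an orthogonal matrix $[V,V_\perp]$ determined by the responses. In this basis,
$$
B=\begin{pmatrix}H&F^\top\\F&X+FH^{-1}F^\top\end{pmatrix},
$$
where $H=V^\top BV$ and $F$ are known, and the Schur complement $X\succ0$ is not. With $\Phi=I+FH^{-2}F^\top$, block inversion gives
$$
\det B=\det H\det X,\qquad \operatorname{tr}B^{-1}=\operatorname{tr}H^{-1}+\operatorname{tr}(\Phi X^{-1}),\qquad X^{-1}=V_\perp^\top B^{-1}V_\perp. \tag{4.1}
$$
The difference $\operatorname{tr}B-\operatorname{tr}X$ is also known.

A *Wishart matrix of size $m$* is $GG^\top$, where $G$ is an $m\times m$ standard Gaussian matrix. Its density is proportional to $(\det W)^{-1/2}e^{-\operatorname{tr}W/2}$. Its eigenvalues $w_1\le\dots\le w_m$ have the probability density
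$$
\omega_m(w)\propto\prod_{i<j}(w_j-w_i)\prod_jw_j^{-1/2}e^{-w_j/2}.
$$

**Fact 2.** *(i) For $y>0$, we have $\mathbb P(w_j\le y^2j^2/m)\le(Cy)^{j^2}$ (Szarek, 1991, Theorem 1.2).*

*(ii) Let $m\ge r$. The extreme singular values of an $m\times r$ standard Gaussian matrix satisfy $s_{\max}\le\sqrt m+\sqrt r+y$ and $s_{\min}\ge\sqrt m-\sqrt r-y$, each with probability at least $1-e^{-y^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).*

By a union bound, there is an absolute constant $c_0\in(0,1)$ such that, for $m\ge6$, with probability at least $0.9$,
$$
c_0j^2/m\le w_j\le9m\qquad\text{for all }j. \tag{4.2}
$$

### 4.2 An exponential moment inequality

Fix positive integers $d_1,d_2$ and let $N=d_1+d_2$. For $\varepsilon>0$, define a measure on positive definite $N\times N$ matrices by
$$
\rho_\varepsilon(dB)=\mathcal Z^{-1}\varepsilon^{d_2^2/2}(\det B)^{-d_2-1/2}\exp\Big(-\tfrac12\operatorname{tr}B-\tfrac\varepsilon2\operatorname{tr}B^{-1}\Big)\,dB .
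$$
Up to normalization, this is a matrix generalized inverse Gaussian law; see Butler (1998).

Write the $d_1$ largest eigenvalues as $u_i$ and the others as $\varepsilon/w_j$. In these variables, the Vandermonde determinant of all the eigenvalues is the product of those of $u$ and $w$ with
$$
\varepsilon^{d_2(d_2-1)/2}\prod_iu_i^{d_2}\prod_jw_j^{1-d_2}\prod_{i,j}\Big(1-\frac{\varepsilon}{u_iw_j}\Big).
$$
The change of variables contributes $\prod_j\varepsilon w_j^{-2}$, and the powers of $\varepsilon$ cancel. We can therefore choose $\mathcal Z$ independently of $\varepsilon$ so that $(u,w)$ has density $\omega_{d_1}(u)\,\omega_{d_2}(w)\,\Gamma_\varepsilon(u,w)$ under $\rho_\varepsilon$, where
$$
\Gamma_\varepsilon(u,w)=\prod_{i,j}\Big(1-\frac{\varepsilon}{u_iw_j}\Big)_+\exp\Big(-\frac\varepsilon2\sum_i\frac1{u_i}-\frac\varepsilon2\sum_j\frac1{w_j}\Big). \tag{4.3}
$$
Since $\Gamma_\varepsilon\le1$, every $\rho_\varepsilon$ has total mass at most one.

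The quantity $\operatorname{tr}(V^\top BV)^{-1}$ measures how many slow directions the queries have found. The next lemma shows that adaptivity is very unlikely to make it large.

**Lemma 3.** *For every deterministic procedure making $d_1$ orthonormal queries,*
$$
\int\exp\Big(\frac\varepsilon4\operatorname{tr}(V^\top BV)^{-1}\Big)\rho_\varepsilon(dB)\le1 .
$$

*Proof.* The Schur complement $X$ has size $d_2$. For $\Psi\succ0$ put
$$
\mathcal K(\Psi)=\int_{X\succ0}(\det X)^{-d_2-1/2}\exp\Big(-\tfrac12\operatorname{tr}X-\tfrac12\operatorname{tr}(\Psi X^{-1})\Big)dX .
$$
We claim that
$$
\mathcal K(\Psi/2)\ge2^{d_2^2/2}\,\mathcal K(\Psi). \tag{4.4}
$$
Write $X=T\operatorname{diag}(x)T^\top$ with $T$ unit lower triangular. The Jacobian is $\prod_jx_j^{d_2-j}$. For fixed $T$, the two traces are $\sum_js_jx_j$ and $\sum_js_j'/x_j$, with positive coefficients $s_j,s_j'$. The integral over $x$ is thus the product of the factors
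$$
\int_0^\infty x^{-j-1/2}\exp\Big(-\frac{s_jx}2-\frac{s_j'}{2x}\Big)dx,\qquad j=1,\dots,d_2 .
$$
Halving $\Psi$ halves $s_j'$. After the substitution $x=y/2$, the new factor equals $2^{j-1/2}$ times the old factor with $s_j$ halved. It is therefore at least $2^{j-1/2}$ times the old factor. Since $\sum_j(j-\frac12)=d_2^2/2$, this proves (4.4).

Now condition on the responses under the normalized measure $\rho_\varepsilon$. By (4.1) and (4.4),
$$
\mathbb E\big[e^{\frac\varepsilon4\operatorname{tr}B^{-1}}\bigm|\text{responses}\big]
=e^{\frac\varepsilon4\operatorname{tr}H^{-1}}\frac{\mathcal K(\varepsilon\Phi/2)}{\mathcal K(\varepsilon\Phi)}
\ge2^{d_2^2/2}e^{\frac\varepsilon4\operatorname{tr}H^{-1}} .
$$
On the other hand, $e^{\frac\varepsilon4\operatorname{tr}B^{-1}}\rho_\varepsilon=2^{d_2^2/2}\rho_{\varepsilon/2}$, and this measure has mass at most $2^{d_2^2/2}$. Integrating the last display against $\rho_\varepsilon$ proves the lemma. ∎

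### 4.3 The hard targets

Let $1\le k\le\min(d_1,d_2)$ with $d_1,d_2\ge32$. Put $t_i=k^2/d_i$ and let $0<\varepsilon\le t_1t_2/2$. Let $u'$ and $w'$ be independent Wishart spectra of sizes $d_1$ and $d_2$, each conditioned on (4.2). Let $\mu$ be the law of a uniformly rotated matrix $B$ with eigenvalues
$$
u_i=t_1+u_i'\quad\text{(fast)},\qquad \frac{\varepsilon}{w_j}=\frac{\varepsilon}{t_2+w_j'}\quad\text{(slow)} .
$$
The fast eigenvalues lie in $[t_1,10d_1]$ and the slow ones in $[\varepsilon/(10d_2),\,t_1/2]$. For $d\ge N$, the associated target has precision
$$
A=\operatorname{diag}\big(B/(10d_1),\ I_{d-N}\big). \tag{4.5}
$$

**Lemma 4.** *We have $\mu\le e^{Ck^2}\rho_\varepsilon$.*

*Proof.* Both measures are rotation invariant, so it suffices to compare the densities of $(u,w)$. The conditioning on (4.2) costs a factor of at most 2. The shift leaves the Vandermonde determinant unchanged, so
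$$
\log\frac{\omega_{d_1}(u')}{\omega_{d_1}(u)}\le\frac{k^2}2+\frac12\sum_{j\ge1}\log\Big(1+\frac{k^2}{c_0j^2}\Big)\le Ck^2 ,
$$
and likewise for $w$. Next,
$$
\sum_i\frac1{u_i}\le\frac1{t_1}\sum_{i\ge1}\frac1{1+c_0i^2/k^2}\le\frac{Ck}{t_1},
$$
and similarly $\sum_j1/w_j\le Ck/t_2$. Finally, $\varepsilon/(u_iw_j)\le1/2$, and $-\log(1-x)\le2x$ on $[0,1/2]$. Since $t_i\le k$, formula (4.3) gives
$$
-\log\Gamma_\varepsilon\le Ck^2+Ck(t_1+t_2)\le Ck^2 .\qquad∎
$$

**Proposition 1.** *There is an absolute constant $C_*$ with the following property. Let an $S$-bit sampler be accurate for the targets (4.5), and let $r$ be a positive integer with $r\le n$ and $r\le\min(d_1,d_2)/32$.*

*If $rd_2\ge C_*k^2$, the sampler uses at least $0.3\,d_1$ gradients on average under $\mu$. If $rd_2\ge C_*(k^2+S)$, it uses at least $0.3\,d_1\lfloor n/r\rfloor$.*

*Proof.* We construct a test for Lemma 2. Let $D=\lceil d_1/d_2\rceil$. Appendix A gives a polynomial $p_D$ of degree $D-1$ such that, on $[0,1]$,
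$$
0\le p_D(x)\le\min\{1,(D^2x)^{-1}\},\qquad p_D(x)\ge1-(D^2-1)x/3. \tag{4.6}
$$
Put $P=p_D(B/(10d_1))$. Given $r$ vectors, keep their first $N$ coordinates, multiply by $P$, and collect the results as the columns of $Y$. The test asks that $Y$ have rank $r$ and that
$$
\varepsilon\operatorname{tr}\big[(Y^\top BY)^{-1}Y^\top Y\big]\ge c_1rd_2, \tag{4.7}
$$
where $c_1$ is a small absolute constant. The test is unchanged by rescaling the vectors.

*Independent draws pass.* We may take the draws from $\mathcal N(0,B^{-1})$. By (4.2) and (4.6),
$$
\mathbb E\operatorname{tr}(Y^\top BY)=r\operatorname{tr}P^2\le r\Big(d_2+\sum_{j\ge1}\min\Big\{1,\frac{10d_2^2}{c_0j^2}\Big\}\Big)\le Crd_2 .
$$
Hence $\operatorname{tr}(Y^\top BY)\le Crd_2$ with probability at least $0.9$.

The slow eigenvalues of $B/(10d_1)$ are at most $k^2/(20d_1^2)$, and $D^2-1\le4d_1^2/d_2^2$. By (4.6), the corresponding eigenvalues of $P$ are at least $1/2$. At least $d_2/2$ of the numbers $w_j$ are at least $c_0d_2/4$. Restricting to their eigenvectors gives
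$$
Y^\top Y\succeq\frac{c_0d_2}{16\varepsilon}\,G^\top G,
$$
where $G$ is standard Gaussian with $r$ columns and at least $d_2/2$ rows. By Fact 2(ii), $G^\top G\succeq(d_2/8)I$ with probability at least $1-e^{-d_2/64}$. This probability exceeds $0.9$ for large $C_*$, because $d_2^2\ge32rd_2\ge32C_*$.

When both events occur,
$$
\operatorname{tr}\big[(Y^\top BY)^{-1}Y^\top Y\big]\ge\frac{r^2\lambda_{\min}(Y^\top Y)}{\operatorname{tr}(Y^\top BY)}\ge\frac{c_1rd_2}{\varepsilon}
$$
for a suitable $c_1$. So the test is passed with probability at least $0.8$.

*Short procedures fail.* Take a deterministic procedure that uses at most $d_1/2$ gradients. Each gradient can be simulated by one product with $B$. For each of its $r$ outputs, truncated to $\theta\in\mathbb R^N$, add the queries $\theta,B\theta,\dots,B^{D-1}\theta$. This adds $rD\le r+rd_1/d_2\le d_1/16$ queries, so Lemma 3 applies after padding.

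The span of $V$ now contains that of $Y$. If $Y$ has rank $r$, then
$$
V(V^\top BV)^{-1}V^\top\succeq Y(Y^\top BY)^{-1}Y^\top ,
$$
because multiplying on both sides by $B^{1/2}$ turns these matrices into nested orthogonal projections. Taking traces, (4.7) implies $\varepsilon\operatorname{tr}(V^\top BV)^{-1}\ge c_1rd_2$. By Lemmas 3 and 4 and Markov's inequality, this has $\mu$-probability at most
$$
\tau=\exp(Ck^2-c_1rd_2/4).
$$
For large $C_*$, both claims follow from Lemma 2 with $q=d_1/2$. ∎

### 4.4 Proof of Theorem 2

Every regular profile satisfies
$$
ja_j\le d,\qquad a_i\le\max(1,j/i)\,a_j\quad\text{for all }i,j. \tag{4.8}
$$

*Upper bound.* Let $k$ attain $\mathcal U$. Since $S\ge Cd\ell^4$, there is an integer $k'\le k$ with $k/k'=O(\ell^2)$ for which the sampler of Theorem 1 fits in $S$ bits. Run it with $a=La_{k'}$, taking $b=1$ for the one-group class and $b=Lb_{k'}$ for the two-group class. By (4.8), its cost is $O(\ell^3(k/k')^2\,\mathcal U)=O(\ell^7\,\mathcal U)$.

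*Lower bound.* Fix an integer $J\ge\max(32,5C_*)$. For $1\le k\le\sqrt S$, set
$$
d_1=\max\{Jk,\lfloor ka_k/2\rfloor\},\qquad d_2=\max\{Jk,\lfloor kb_k/2\rfloor\},\qquad r=\lceil Jk^2/d_2\rceil .
$$
Then
$$
ka_k/4\le d_1\le Jka_k,\qquad kb_k/4\le d_2\le Jkb_k,\qquad r\le k\le\min(d_1,d_2)/32. \tag{4.9}
$$
If $L\ge4J^2$, then $d_1+d_2\le d$. Appendix C shows that, for a suitable $\varepsilon$, all the targets (4.5) belong to the class under consideration.

Let $k$ be the largest integer up to $\sqrt S$ for which $r\le n$. It exists because $r=1$ when $k=1$. Since $Jk^2\le nd_2\le nJkb_k$, we have $k\le nb_k$, and so $\mathcal U\le2na_kb_k$. It remains to show that $Q(n,S)\ge cna_kb_k$.

Suppose that $k<\lfloor\sqrt S\rfloor$. By maximality, (4.9) and regularity,
$$
n<\frac{4J(k+1)^2}{(k+1)b_{k+1}}\le\frac{16Jk}{b_k}.
$$
The first part of Proposition 1 gives $Q(n,S)\ge0.3\,d_1\ge cka_k\ge cna_kb_k$.

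Suppose instead that $k=\lfloor\sqrt S\rfloor$. Then $S\le4k^2$, so $rd_2\ge Jk^2\ge C_*(k^2+S)$. Also $b_k\le d/k\le S/k\le4k$, so $r\le1+4Jk/b_k\le Ck/b_k$. The second part of Proposition 1 gives $Q(n,S)\ge0.15\,d_1n/r\ge cna_kb_k$. ∎

## 5 Examples

### 5.1 Power laws

The table lists the minimax costs given by Theorem 2, up to logarithmic factors, for $Cd\ell^4\le S\le d^2/L$.

| Class | Profiles | Gradients for $n$ draws |
|---|---|---|
| One group | $a_j=(d/j)^\gamma$, $0\le\gamma\le1$ | $n\,\big(d/\min(n,\sqrt S)\big)^\gamma$ |
| Two groups | $a_j=1$, $b_j=d/j$ | $\sqrt{nd}+nd/\sqrt S$ |
| Two groups | $a_j=b_j=d/j$ | $d+nd^2/S$ |

The first row has the spectral decay of a random-walk prior when $\gamma=1$, and that of a planar lattice Laplacian when $\gamma=1/2$. By (4.2), the second row contains, after rescaling, typical targets with Wishart *covariance*. This is the Gaussian example of Nishimura and Dunson (2015). The lower bounds are minimax over each class, so a particular member with known structure may be cheaper.

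### 5.2 The Wishart benchmark

The Gaussian benchmark of Hoffman and Gelman (2014) has a Wishart *precision* matrix. Let $A=W/(9d)$, where $W$ is Wishart of size $d$ conditioned on the event (4.2). These targets belong to the one-group class with $a_j=d/j$. Theorem 2 therefore bounds the cost per draw by $d/\min(n,\sqrt S)$ up to logarithmic factors. This is also optimal on average over the ensemble.

**Theorem 3.** *Let $n\ge C$ and $1\le S\le cd^2$. Every $S$-bit sampler that is accurate for almost all of these targets uses, on average, at least $c\,nd/\min(n,\sqrt S)$ gradient evaluations.*

*Proof.* Let $2\le k\le d/8$, and let $\Pi$ be the orthogonal projection onto the span of $2k$ independent draws. Theorem 10.6 of Halko et al. (2011), with rank and oversampling both equal to $k$, states that
$$
\mathbb E\,\|(I-\Pi)W^{-1/2}\|\le3w_{k+1}^{-1/2}+4\Big(\frac1k\sum_{j>k}w_j^{-1}\Big)^{1/2}.
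$$
By (4.2) and Markov's inequality, the draws pass the test $\|(I-\Pi)W^{-1/2}\|^2\le Cd/k^2$ with probability at least $0.8$.

Take a deterministic procedure that uses at most $d/4$ gradients. Add its $2k$ outputs as queries, and pad to $\lfloor d/2\rfloor$ queries. If the test is passed, the last identity in (4.1) gives $X\succeq tI$ with $t=k^2/(Cd)$.

Without the conditioning on (4.2), formula (4.1) shows that $X$ is Wishart of size $m\ge d/2$. Translating its density by $tI$ gives $\mathbb P(X\succeq tI)\le e^{-mt/2}$. So the procedure passes with probability at most $\tau=2e^{-ck^2}$.

Let $k$ be a sufficiently large constant times $\sqrt S$, rounded up. If $2k\le n$, the second part of Lemma 2 gives the lower bound $cnd/\sqrt S$. Otherwise $n\le C\sqrt S$. We then take $k$ to be a large constant instead, and the first part of Lemma 2 gives the lower bound $cd$. ∎

The proof shows where the square root comes from. A batch of $2k$ draws certifies a spectral gap that has probability $e^{-ck^2}$. To produce it quickly, a sampler must already hold on the order of $k^2$ bits about the target.

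## 6 Discussion

For Gaussian targets with regular profiles, $S$ bits of recycled information remove about $\sqrt S$ scales from the cost of sampling, and no sampler does substantially better. Storing states explicitly removes only about $S/d$. The gain is polynomial in $d$ even when the memory exceeds that of plain HMC by only logarithmic factors.

Algorithm 1 approximates $A^{-1/2}z$ for any given $z$ and needs only products with $A$. It can therefore serve as an implicit preconditioner for a non-Gaussian target, with $A$ a fixed Hessian. We make no optimality claim in that setting.

The results have several limits. They count gradients and bits rather than arithmetic; one product with $\Omega$ takes about $dk$ operations. We have not optimized the logarithmic factors or tested the algorithm numerically. The lower bounds concern nearly independent draws, and estimating a particular expectation can be cheaper. Finally, Theorem 1 needs no regularity, but the optimal trade-off for profiles that decay faster than $1/j$ remains open.

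## Appendix A: The recycling weights

We first construct three standard polynomials on $[0,1]$.

*The Fejér polynomial.* For $x=\sin^2\varphi$, let
$$
p_D(x)=\Big(\frac{\sin D\varphi}{D\sin\varphi}\Big)^2=1-\frac2{D^2}\sum_{i,j=0}^{D-1}\sin^2\big((i-j)\varphi\big).
$$
This is a polynomial in $x$ of degree $D-1$. The two expressions, together with $|\sin j\varphi|\le|j\sin\varphi|$, give (4.6).

*A step.* Let $0<\gamma\le1$ and $0<\zeta\le1/2$. With $D=\lceil2\gamma^{-1/2}\rceil$, we have $p_D\ge3/4$ on $[0,\gamma/12]$ and $p_D\le1/4$ on $[\gamma,1]$. Let $\phi_{\gamma,\zeta}(x)$ be the probability of a strict majority of successes in $\lceil8\log(1/\zeta)\rceil$ independent trials with success probability $p_D(x)$.

This polynomial has degree $O(\gamma^{-1/2}\log(1/\zeta))$ and takes values in $[0,1]$. By Hoeffding's inequality, it is at least $1-\zeta$ on $[0,\gamma/12]$ and at most $\zeta$ on $[\gamma,1]$.

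*An inverse square root.* The binomial series of $x^{-1/2}$ in powers of $1-x$ has coefficients in $(0,1]$. Keeping $s=\lceil\gamma^{-1}\log(2/(\gamma\eta))\rceil$ terms gives an error of at most $\eta/2$ on $[\gamma,1]$.

On $[-1,1]$, the monomial $y^j$ is within $2e^{-D^2/(2j)}$ of a polynomial of degree $D$ (Sachdeva and Vishnoi, 2014, Theorem 3.3). Replace each retained power by such an approximation with error at most $\eta/(2s)$. The result $\psi_\gamma$ has degree $O(\gamma^{-1/2}\log(2/(\gamma\eta)))$. It is within $\eta$ of $x^{-1/2}$ on $[\gamma,1]$ and is bounded by $s+1$ on $[0,1]$.

*Proof of Fact 1.* Take $\psi=\psi_{1/(2b^2)}$. Let $m=\lceil\log_2(2/\eta)\rceil$ and $\zeta=\eta(2\beta)^m/2$, and put
$$
\chi(x)=2\Big(\frac x{2\beta}\Big)^m\phi_{\alpha,\zeta}(x).
$$
Since $\beta\ge1/\kappa$, we have $\log(1/\zeta)=O(\ell^2)$. This gives the degree bound for $\chi$, and property 1 follows from the definitions.

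On the interval $\mathcal I=[2\beta,\alpha/12]$ we have $\phi_{\alpha,\zeta}\ge1/2$ and $\chi\ge1$. Markov's polynomial inequality states that $\sup|P'|\le2(\deg P)^2\sup|P|$ on $[0,1]$. On $\mathcal I$ it gives
$$
|\chi'|/\chi\le m/(2\beta)+4(\deg\phi_{\alpha,\zeta})^2=O^*(1).
$$

With $\phi=\phi_{\alpha/12,\eta}$, define
$$
P_1=\phi\,\frac{x}{2\beta}+1-\phi,\qquad P_2=\frac{\phi}{\sqrt{2\beta}}+(1-\phi)\,\psi_{\alpha/12}.
$$
Let $\tau_i$ be the maximum of $|h_i-P_i|$ on $[0,2\beta]\cup[\alpha/12,1]$. Because $2\beta\le\alpha/144$, we have $\tau_i=O^*(\eta)$. Put
$$
f_i=\operatorname{sign}(h_i-P_i)\,\big(|h_i-P_i|-\tau_i\big)_+ .
$$
This function is within $\tau_i$ of $h_i-P_i$ and vanishes outside the interior of $\mathcal I$. Its supremum and Lipschitz constant are $O^*(1)$, again by Markov's inequality.

Let $g_i=f_i/\chi$ on $\mathcal I$ and $g_i=0$ elsewhere. Then $g_i\chi=f_i$ on $[0,1]$, and the bounds on $\chi$ over $\mathcal I$ give the remaining properties. ∎

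## Appendix B: Finite precision

Consider the recursion (1.1) for any symmetric matrix $A'$ with spectrum in $[0,1]$. Run it for $D$ steps, and suppose that step $j$ incurs an error of norm at most $\zeta(1+\|v_j\|)$, where $D^2\zeta\le1/2$.

After $s$ further steps, an error has been multiplied by the Chebyshev polynomial of the second kind of degree $s$ in $I-2A'$. That matrix has norm at most $s+1$. By induction, $1+\|v_j\|\le2(1+\|v\|)$, and each state has error at most $2D^2\zeta(1+\|v\|)$. The Chebyshev coefficients of a polynomial $P$ are at most $2\sup_{[0,1]}|P|$ in absolute value. The resulting error in $P(A')v$ is therefore at most
$$
4D^3\zeta\,(1+\|v\|)\sup_{[0,1]}|P|. \tag{B.1}
$$

The computation of $F_iv$, including that of $M_i$, is a composition of bounded depth of three kinds of operation.

- Polynomials in $A$ are applied to vectors. These are covered by (B.1), and their suprema are $e^{O(\ell^2)}$.
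- Sums and products are taken of matrices of norm $e^{O(\ell^2)}$.
- The functions $g_i$ and $x\mapsto(x_++\eta^2)^{-1/2}$ are applied to symmetrized $K\times K$ matrices. Their Lipschitz constants are $e^{O(\ell)}$. By the entrywise argument of Lemma 1, the same constants apply to matrices in the Frobenius norm.

Rounding errors are thus amplified by at most $e^{O(\ell^2)}$. With $O(\ell^2)$ bits per number, $F_iv$ is computed with error at most $\eta(1+\|v\|)$.

By (3.1), the recursion that evaluates $\psi(F_1)z$ is then the recursion for $A'=h_1(A)$ with $\zeta=O^*(\eta)$. For large $C_0$, bound (B.1) applies. Together with Fact 1, it shows that the result is within $O^*(\eta)(1+\|z\|)$ of $h_1(A)^{-1/2}z$. Applying $F_2$ gives $A^{-1/2}z$ with an error of the same form.

If $\Omega$ satisfies the hypothesis of Lemma 1 and $\|z\|\le\eta^{-1/4}$, all numbers in the computation are $e^{O(\ell^2)}$. Outside these events, any overflow is clipped.

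## Appendix C: The hard targets belong to the classes

We use the parameters of Section 4.4. Constants here may depend on $J$ and $c_0$, but not on $L$.

The $d-N$ added coordinates in (4.5) have scale 1. The scales coming from fast eigenvalues are at least 1 and are smaller than those coming from slow eigenvalues. By (4.2), (4.8) and (4.9), the $j$th largest fast scale is
$$
\sqrt{\frac{10d_1}{t_1+u_j'}}\le\frac{Cd_1}{\max(j,k)}\le Ca_j. \tag{C.1}
$$

*One group.* Here $d_2=Jk$. Take $\varepsilon=t_1t_2/2$. Every scale is at most
$$
\sqrt{100d_1d_2/\varepsilon}=\sqrt{200}\,d_1d_2/k^2\le Ca_k .
$$
For $j\le2Jk$, this is at most $Ca_j$ by (4.8). For $2Jk<j\le N$, bound (C.1) gives $\sigma_j\le Ca_{j-Jk}\le Ca_j$. So the targets belong to the class when $L$ is large.

*Two groups.* Take $\varepsilon=100d_1d_2/\kappa$. Since $d_1d_2/k^2\le J^2a_1b_1$ and $\sqrt\kappa\ge L^2a_1b_1$, we have $\varepsilon\le t_1t_2/2$ for large $L$.

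The $j$th smallest slow scale is $\sqrt{\kappa(t_2+w_j')/(10d_2)}$. It is at most $\sqrt\kappa$ and, as in (C.1), at least $\sqrt\kappa/(Cb_j)$.

Fix $j$ and let $i=\lceil j/2\rceil$, so that $a_i\le2a_j$ and $b_i\le2b_j$. For large $L$, at most $i-1$ fast scales exceed $La_j$, and at most $i-1$ slow scales lie below $\sqrt\kappa/(Lb_j)$. The interval between these two values therefore contains at most $2i-2\le j$ scales, as required. ∎
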